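\documentclass[draftcls,onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\s{\mathbf{s}}\def\v{\mathbf{v}}\def\w{\mathbf{w}}
\def\bc{\mathbf{c}}\def\bo{\mathbf{o}}\def\bp{\mathbf{p}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\J{\mathbf{J}}\def\I{\mathbf{I}}
\def\bPi{\boldsymbol{\Pi}}\def\bSig{\boldsymbol{\Sigma}}
\def\bgam{\boldsymbol{\gamma}}\def\bth{\boldsymbol{\theta}}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\Rn{\mathbb{R}}
\def\cX{\mathcal{X}}\def\cS{\mathcal{S}}\def\cO{\mathcal{O}}
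\def\tO{\tilde{\mathcal{O}}}\def\tp{\mathsf{T}}

\begin{document}
\title{Decentralized Stochastic Successive Convex Approximation for Non-smooth Convex-Composite Losses: Below the $\epsilon^{-4}$ Sample Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive convex approximation (SCA) keeps the convex part of a loss intact, yet its known dimension-free sample bounds have the same exponents as those of gradient methods. For a convex Lipschitz loss of a smooth predictor, the stochastic prox-linear and subgradient methods both use $\cO(\epsilon^{-4})$ samples to bring the expected gradient norm of the Moreau envelope below $\epsilon$. The usual recursive momentum does not apply, because the loss is not smooth.

We prove that $\tO(\epsilon^{-7/2})$ samples suffice, in any dimension, if the Jacobian of the predictor is bounded and Lipschitz in mean square, in Frobenius norm. The algorithm, \textbf{D}ecentralized \textbf{R}ecycling \textbf{SCA} (\textbf{D-RSCA}), reduces the variance of the Jacobian inside the surrogate and reuses samples under a Gaussian perturbation. The bound improves to $\tO(\epsilon^{-3})$ when the predictor acts through fixed features, as in phase retrieval. On any connected network that computes exact sums, each of $n$ agents draws a $1/n$ share of the samples in expectation. We also prove that, in high dimension, any randomized method needs $\Omega(\epsilon^{-4})$ evaluations of the predictor and its Jacobian at feasible points, and D-RSCA attains this count up to logarithms. Hence no method that evaluates each sample a bounded number of times can match its sample complexity. We do not determine whether the exponent $7/2$ is optimal.
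\end{abstract}

\section{Introduction}
We study the decentralized stochastic problem
\begin{equation}\label{prob}
\min_{\x\in\cX}\ U(\x):=\frac1n\sum_{i=1}^n \EE\big[\phi(\bc(\x,\xi_i),\xi_i)\big]+h(\x).\tag{$\mathcal P$}
\end{equation}
The predictor $\bc(\cdot,\xi):\Rn^d\to\Rn^p$ is smooth, while the outer loss $\phi(\cdot,\xi)$ is convex, Lipschitz and possibly non-smooth. The regularizer $h$ and the closed convex set $\cX$ are public. The samples $\xi_i$ belong to agent $i$, and their law may differ from agent to agent. Examples include training a smooth non-linear model with the hinge, absolute or quantile loss, and robust phase retrieval.

When the whole loss is mean-squared smooth, recursive momentum \cite{storm} gives a gradient of norm $\epsilon$ from $\cO(\epsilon^{-3})$ samples, also over networks \cite{gthsgd,deepstorm}. This rate is optimal for stochastic first-order oracles \cite{arjevani}. Idrees, Sharma and Rajawat \cite{dmssca} combined recursive momentum with the SCA framework \cite{scutari,next,snext} in their algorithm D-MSSCA, and linearized constraints were added in \cite{dsmpl}. These works state the rate as $\cO(\epsilon^{-3/2})$, since their $\epsilon$ bounds a squared norm. They assume smoothness of the entire loss, including the part that the surrogate keeps, and they obtain the rate of a gradient method. This leaves open whether the structure kept by a surrogate can lower the number of samples.

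Problem \eqref{prob} is a natural test, because it has a canonical surrogate: linearize $\bc$ and keep $\phi$. This is the prox-linear model \cite{duchiruan}. Davis and Drusvyatskiy \cite{dd19} proved that it yields an $\epsilon$-stationary point from $\cO(\epsilon^{-4})$ samples, as the subgradient method does. See \cite{chen} for decentralized subgradient methods and \cite{jiang} for a recent extension of the model-based theory. Empirical risk minimization has dimension-dependent bounds \cite{dd22,ruan}, and a dimension-free bound of order $\epsilon^{-4}$ for generalized linear models \cite{dd22}. Variance-reduced prox-linear methods \cite{zhangxiao} treat a different problem, in which the expectation lies inside $\phi$. We know of no dimension-free exponent below $4$ for \eqref{prob}. For convex problems, it is known that sample complexity can be smaller than oracle complexity \cite{foster}.

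In this work we lower the exponent to $7/2$ (Theorem~\ref{thm:main}), and to $3$ for predictors with fixed features (Corollary~\ref{cor:fixed}). Both results assume mean-square bounds on the Jacobian $\J$ of $\bc$ and on its increments, in Frobenius norm. Theorem~\ref{thm:lower} shows that, in high dimension, the exponent $4$ cannot be lowered by a method that evaluates each sample at a bounded number of feasible points. This covers the subgradient and prox-linear methods and their two-point momentum variants. Table~\ref{tab} lists the rates.

The gain comes from a factorization. A subgradient of the surrogate is $\EE[\J^{\tp}\s]$, where $\s$ is a subgradient of $\phi$. The factor $\s$ may change arbitrarily in one iteration, but it is bounded. The factor $\J$ changes slowly, so it splits into increments that stay fixed for many iterations. For a fixed increment $\A$, we show that about $\sqrt R$ minibatches can serve $R$ iterations of adaptive queries $\EE[\A^{\tp}\s]$, in any dimension.

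Several ingredients are borrowed. Dyadic anchor points come from nested variance reduction \cite{snvrg}. Reuse of data through added noise, with its square-root saving, comes from adaptive data analysis \cite{dwork,bassily}. Our bound on the bias through a likelihood ratio is close to \cite{shenfeld}, and the second-moment calculation is that of the subsampled Gaussian mechanism \cite{mironov}. Privacy was used to control population gradients in \cite{zhou20}, with dimension-dependent bounds, and projection on an estimated gradient subspace appears in \cite{zhou21}. The new steps are to give each spectral band of $\A$ its own samples and noise level, which removes the dimension, and to apply this to the increments of the Jacobian. The lower bound builds on the chains of \cite{carmon,arjevani}. Sign vectors hidden behind flat gates also appear in \cite{peng}.

\begin{table}[h]
\centering
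\caption{Dimension-free costs, summed over the agents. Here $\epsilon$ bounds a norm, not its square.}\label{tab}
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Method}&\textbf{Loss}&\textbf{Samples}&\textbf{Evaluations}\\\hline
DEEPSTORM \cite{deepstorm}, D-MSSCA \cite{dmssca}&smooth&$\cO(\epsilon^{-3})$&$\cO(\epsilon^{-3})$\\\hline
Subgradient, prox-linear \cite{dd19}&\eqref{prob}&$\cO(\epsilon^{-4})$&$\cO(\epsilon^{-4})$\\\hline
\textbf{D-RSCA} (Theorem~\ref{thm:main})&\eqref{prob}&$\tO(\epsilon^{-7/2})$&$\tO(\epsilon^{-4})$\\\hline
\textbf{D-RSCA} (Corollary~\ref{cor:fixed})&\eqref{prob}, fixed features&$\tO(\epsilon^{-3})$&$\tO(\epsilon^{-4})$\\\hline
\textbf{Lower bound} (Theorem~\ref{thm:lower})&\eqref{prob}&--&$\Omega(\epsilon^{-4})$\\\hline
\end{tabular}
\end{table}

\subsection{Notations}
Bold letters denote vectors and matrices. We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The symbol $\EE_\xi$ averages over one fresh sample with everything else held fixed. Constants in $\cO(\cdot)$ are universal when the problem parameters are displayed, and $\tO(\cdot)$ hides powers of $\log(1/\epsilon)$. All functions and selections are taken to be measurable.

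Section~\ref{sec:method} gives the algorithm and the assumptions, Section~\ref{sec:conv} the convergence analysis, and Section~\ref{sec:lower} the lower bound.

\section{Proposed method}\label{sec:method}
\subsection{Problem}
Let $\xi$ be a sample of a uniformly chosen agent, labelled with that agent's index. Then $U=u+h$ with $u(\x)=\EE_\xi\phi(\bc(\x,\xi),\xi)$. An \emph{evaluation} returns $\bc(\x,\xi)$ and its Jacobian $\J(\x,\xi)\in\Rn^{p\times d}$ at one point $\x\in\cX$. It therefore supplies the convex surrogate of that sample at $\x$. A sample may be evaluated more than once, so we count samples and evaluations separately. The population surrogate is
\begin{align*}
\hat u(\y;\x)&=\EE_\xi\,\phi\big(\bc(\x,\xi)+\J(\x,\xi)(\y-\x),\xi\big),\\
\Psi(\y;\x)&=\hat u(\y;\x)+h(\y)+\tfrac L2\norm{\y-\x}^2 .
\end{align*}
The constants $L$, $G$ and $\Delta$ are specified in Section~\ref{sec:ass}.

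\subsection{Proposed Algorithm}
Given $0<\epsilon\le G$, let $\ell$ be the least integer with $9G2^{-\ell}\le\epsilon$. Let $w$ be the least positive integer with $2^w\ge39(\ell+w+1)^3$. Set $H=(\ell+w+1)^3$ and
\begin{equation}\label{par}
r=\frac{2^{-\ell}G}{L},\quad \eta=2^{-w}Lr,\quad K=\frac{G^2}{\eta^2}=4^{\ell+w},\quad \alpha=\frac{r}{3HG\sqrt K},\quad T=\Big\lceil\frac{\Delta}{Lr^2}\Big\rceil .
\end{equation}

\subsubsection{The estimator}
The routine $\mathsf{Est}(\A,\nu,R)$ takes a matrix function $\A(\xi)$ with $d$ columns and integers $\nu,R\ge1$. Put
\[
m=4^\nu,\qquad V=2^\nu\eta,\qquad q=1/\lceil\sqrt R\rceil .
\]
The routine is used when $\EE_\xi\norm{\A}_F^2\le V^2$. It serves $R$ rounds of $K$ queries each. A query is a function $\s(\xi)$ with $\norm{\s(\xi)}\le1$, and its answer estimates $\EE_\xi[\A^{\tp}\s]$.

\emph{Strata.} For $0\le a<\nu$, let $\A_a(\xi)=\A(\xi)$ if $2^{a-1}V<\norm{\A(\xi)}_F\le2^aV$, and let $\A_a(\xi)=\mathbf0$ otherwise. For $a=0$ the lower limit is dropped.

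\emph{Bands.} Draw a pilot batch of $M=\lceil10m\ln(8m^2)\rceil$ samples, and let $\hat\bSig_a$ be the pilot average of $\A_a^{\tp}\A_a$. Number an orthonormal eigenbasis of $\hat\bSig_a$ from $1$ to $d$ by decreasing eigenvalue. Put $b_a=2(\nu-a)$, so that $2^{b_a}=m/4^a$. For $0\le b<b_a$, let $\bPi_{a,b}$ project on the eigenvectors whose numbers lie in $[2^b,2^{b+1})$. Let $\bPi_{a,b_a}$ project on all the remaining ones.

\emph{Channels.} Each of the $\nu(\nu+1)$ pairs $(a,b)$ with $b<b_a$ is a channel, with
\[
\bPi=\bPi_{a,b},\qquad \B(\xi)=\A_a(\xi)\bPi,\qquad \tau=\eta\sqrt{K/2^b}.
\]
Every channel draws its own pool $\xi^{(1)},\dots,\xi^{(N)}$ of $N=m/q$ fresh samples. At the start of each round it draws independent Bernoulli$(q)$ bits $\beta_1,\dots,\beta_N$. Its output for a query $\s$ is
\begin{equation}\label{out}
\bo=\frac1m\sum_{i=1}^N\beta_i\,\B(\xi^{(i)})^{\tp}\s(\xi^{(i)})+\tau\bPi\bgam ,
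\end{equation}
where $\bgam$ is a fresh standard Gaussian vector. The answer of the estimator is the sum of the outputs of its channels.

\subsubsection{The SCA iteration}
Let $t_j=2^j\lfloor t/2^j\rfloor$, and define
\begin{equation}\label{tele}
\A^{t,j}(\xi)=\J(\x^{t_j},\xi)-\J(\x^{t_{j+1}},\xi)\quad(0\le j<\ell),\qquad \A^{t,\ell}(\xi)=\J(\x^{t_\ell},\xi).
\end{equation}
These matrices sum to $\J(\x^t,\xi)$, and $\A^{t,j}$ changes only when $2^j$ divides $t$. Iteration $t$ minimizes $\Psi(\cdot;\x^t)$ approximately over $\cX^t=\{\y\in\cX:\norm{\y-\x^t}\le r\}$. It starts from $\y^0=\x^t$. With a fixed subgradient selection $\phi'$, it forms the query
\begin{equation}\label{query}
\s^k(\xi)=\phi'\big(\bc(\x^t,\xi)+\J(\x^t,\xi)(\y^k-\x^t),\xi\big).
\end{equation}
It then obtains an estimate $\z^k$ of $\bar\z^k:=\EE_\xi[\J(\x^t,\xi)^{\tp}\s^k(\xi)]\in\partial\hat u(\y^k;\x^t)$ and sets
\begin{equation}\label{inner}
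\y^{k+1}=\arg\min_{\y\in\cX^t}\ \ip{\z^k}{\y}+h(\y)+\tfrac L2\norm{\y-\x^t}^2+\tfrac1{2\alpha}\norm{\y-\y^k}^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Decentralized Recycling SCA (D-RSCA)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require} a common point $\x^0\in\cX$ and the parameters \eqref{par}
\For{$t=0,\dots,T-1$}
\State For each $j\in\{0,\dots,\ell\}$ with $2^j\mid t$, replace estimator $j$ by a new $\mathsf{Est}(\A^{t,j},j+w,2^j)$
\State Begin a round in all $\ell+1$ estimators, and set $\y^0=\x^t$
\For{$k=0,\dots,K-1$}
\State Send the query \eqref{query} to all estimators, and let $\z^k$ be the sum of their answers
\State Compute $\y^{k+1}$ from \eqref{inner}
\EndFor
\State Set $\x^{t+1}=\frac1K\sum_{k=1}^K\y^k$
\EndFor
\State \textbf{Output} $\tilde\x$, drawn uniformly from $\x^0,\dots,\x^{T-1}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Execution on the network}
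A shared random seed assigns each pilot or pool sample to a uniformly chosen agent, who draws it and keeps it. The agents add up their pilot terms $\A_a^{\tp}\A_a$ and all compute the same projectors. In each inner step, every agent adds up its own terms of \eqref{out} over all channels, and one designated agent adds the Gaussian terms. One network sum of $d$-dimensional vectors then gives $\z^k$. All agents hold the same iterates.

\subsection{Assumptions}\label{sec:ass}
\subsubsection{Assumptions on \eqref{prob}}
\begin{assumption}\label{a1}
The set $\cX$ is closed and convex. The function $h+\frac L2\norm{\cdot}^2$ is finite, convex and lower semicontinuous on $\cX$. The loss at $\x^0$ is integrable, and $U(\x^0)-\inf_{\cX}U\le\Delta$, where $\Delta>0$.
\end{assumption}
This allows any lower semicontinuous convex regularizer, and also weakly convex penalties such as SCAD and MCP.

\subsubsection{Assumptions on the surrogate}
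\begin{assumption}\label{a2}
For every $\xi$, the function $\phi(\cdot,\xi)$ is convex and $1$-Lipschitz on $\Rn^p$, and $\bc(\cdot,\xi)$ is continuously differentiable.
\end{assumption}
\begin{assumption}\label{a3}
For all $\x,\y\in\cX$,
\[
\EE_\xi\norm{\J(\x,\xi)}_F^2\le G^2,\qquad \EE_\xi\norm{\J(\x,\xi)-\J(\y,\xi)}_F^2\le L^2\norm{\x-\y}^2 .
\]
\end{assumption}
Thus mean-squared smoothness is required only of the part that the surrogate linearizes. For $p=1$ the Frobenius norm is the Euclidean norm. In general, operator-norm bounds imply Assumption~\ref{a3} after multiplying $G$ and $L$ by $\sqrt p$.

\subsubsection{Assumption on the network}
\begin{assumption}\label{a4}
The communication graph is undirected and connected. The agents share a random seed and compute exact sums, for example along a spanning tree.
\end{assumption}

\subsection{Approximate optimality}
As in \cite{dd19}, we measure stationarity by the gradient of the Moreau envelope:
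\[
\hat\x=\arg\min_{\y\in\cX}\ U(\y)+2L\norm{\y-\x}^2,\qquad \cS(\x)=4L\norm{\x-\hat\x}.
\]
The vector $4L(\x-\hat\x)$ is a subgradient at $\hat\x$ of $U$ plus the indicator of $\cX$. Hence $\x$ lies within $\cS(\x)/(4L)$ of a point whose KKT residual is at most $\cS(\x)$. Our goal is $\EE\,\cS(\tilde\x)\le\epsilon$. This is a first-moment criterion as in \cite{arjevani}, whereas \cite{dmssca} uses a second moment.

\section{Convergence Analysis}\label{sec:conv}
Lemma~\ref{lem:model} records the properties of the surrogate. Lemmas~\ref{lem:band} and~\ref{lem:channel} control one band and one channel, and Lemma~\ref{lem:est} combines them into a guarantee for the estimator. Lemma~\ref{lem:descent} gives the progress of one SCA iteration, from which Theorem~\ref{thm:main} follows.

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{a1}--\ref{a3}, let $\x\in\cX$. Then $\hat u(\cdot;\x)$ is convex and $G$-Lipschitz, $\Psi(\cdot;\x)$ is convex, and
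\begin{equation}\label{sandwich}
U(\y)\le\Psi(\y;\x)\le U(\y)+L\norm{\y-\x}^2\qquad(\y\in\cX).
\end{equation}
The point $\hat\x$ is unique and continuous in $\x$. Let $\delta=\norm{\hat\x-\x}$, and let $\y^\star$ be the point of the segment $[\x,\hat\x]$ at distance $\min\{\delta,r\}$ from $\x$. Then
\begin{equation}\label{comp}
\Psi(\y^\star;\x)\le U(\x)-Lr\delta+Lr^2/4 .
\end{equation}
\end{lemma}
The proof, in Appendix~\ref{app:model}, is standard. The next lemma says that a band of rank at most $2^b$ carries variance $\cO(V^2/2^b)$ in each direction.

\begin{lemma}\label{lem:band}
Suppose $\EE_\xi\norm{\A}_F^2\le V^2$, and let $\Lambda_{a,b}=\norm{\bPi_{a,b}\EE_\xi[\A_a^{\tp}\A_a]\bPi_{a,b}}$. Then, in expectation over the pilot,
\[
\EE\Lambda_{a,b}\le4V^2/2^b\qquad(0\le a<\nu,\ 0\le b\le b_a).
\]
\end{lemma}
Appendix~\ref{app:band} derives this from a dimension-free matrix Bernstein inequality. We turn to the bias caused by reusing a pool.

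\begin{lemma}\label{lem:channel}
Consider a channel \eqref{out} with fixed $\B$ and $\bPi$. Suppose that
\[
\mu(\xi)^2:=\frac{K\norm{\B(\xi)}_F^2}{m^2\tau^2}\le1\quad\text{for all }\xi,
\]
and that every query is determined by the earlier outputs of the channel. Let $\s$ be any one query and $\bo$ its output. Let $\v$ be determined by the earlier outputs, with $\norm{\v}\le1$. Then
\[
\big|\EE\ip{\v}{\bo-\EE_\xi[\B^{\tp}\s]}\big|\le9\Big(\norm{\EE_\xi[\B^{\tp}\B]}\ \EE_\xi\mu^2\Big)^{1/2}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:channel}, compares the channel with one from which a single pool sample is deleted. A sample is used in about $Rq$ rounds, but its influence on the law of the outputs scales with $Rq^2\le1$. This is the source of the saving.

\begin{lemma}\label{lem:est}
Suppose $\EE_\xi\norm{\A}_F^2\le V^2$, and that every query to $\mathsf{Est}(\A,\nu,R)$ is determined by its earlier answers. Let $\s$ be any one query and $\z$ its answer. Let $\v$ be determined by the earlier answers, with $\norm{\v}\le1$. Then
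\[
\big|\EE\ip{\v}{\z-\EE_\xi[\A^{\tp}\s]}\big|\le18(\nu+1)^2\eta,\qquad
\big(\EE\norm{\z}^2\big)^{1/2}\le(\nu+1)^2\sqrt{2V^2+K\eta^2}.
\]
\end{lemma}
\begin{IEEEproof}
We bound the contribution of each term of
\[
\A=\sum_{a<\nu}\sum_{b<b_a}\A_a\bPi_{a,b}+\sum_{a<\nu}\A_a\bPi_{a,b_a}+\A\,\mathbf 1\{\norm{\A}_F>2^{\nu-1}V\},
\]
using $V^2=m\eta^2$ throughout.

Fix a channel $(a,b)$. Condition on the pilot and on all pools, bits and Gaussian vectors of the other channels. The queries and $\v$ are then determined by the earlier outputs of this channel. Moreover,
\[
\mu(\xi)^2=\frac{2^b\norm{\B(\xi)}_F^2}{mV^2}\le\frac{2^b4^a}{m}\le1,\qquad \EE_\xi\mu^2\le\frac{2^b}{m}.
\]
By Lemmas~\ref{lem:channel} and~\ref{lem:band} and Jensen's inequality, the channel contributes a bias of at most $9\,\EE\sqrt{\Lambda_{a,b}2^b/m}\le18\eta$.

The other terms are discarded by the estimator. Markov's inequality gives $\PP(\A_a\ne\mathbf0)\le4^{1-a}$. So, by the Cauchy--Schwarz inequality,
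\[
\big|\ip{\v}{\EE_\xi[\bPi_{a,b_a}\A_a^{\tp}\s]}\big|\le\EE_\xi\norm{\A_a\bPi_{a,b_a}\v}\le2^{1-a}\sqrt{\Lambda_{a,b_a}}.
\]
The right side has expectation at most $2^{1-a}\sqrt{4V^24^a/m}=4\eta$. The last term contributes at most $V^2/(2^{\nu-1}V)=2\eta$. The total is at most $(18\nu(\nu+1)+4\nu+2)\eta\le18(\nu+1)^2\eta$.

For the second claim, the sum in \eqref{out} has norm at most $\frac1m\sum_i\beta_i\norm{\A(\xi^{(i)})}_F$, whatever the query. This quantity has mean at most $V$ and variance at most $V^2/m$. The fresh Gaussian term has second moment at most $\tau^22^b=K\eta^2$. Hence $\EE\norm{\bo}^2\le2V^2+K\eta^2$, and Minkowski's inequality completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{a1}--\ref{a3}, the iterates of Algorithm~\ref{alg} satisfy
\[
\EE U(\x^{t+1})\le\EE U(\x^t)-\frac r4\,\EE\,\cS(\x^t)+\frac54Lr^2 .
\]
\end{lemma}
\begin{IEEEproof}
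Since $\x^{t+1}\in\cX^t$, every step has length at most $r$. For $j<\ell$ we have $0\le t_j-t_{j+1}\le2^j$, so Assumption~\ref{a3} gives
\[
\EE_\xi\norm{\A^{t,j}}_F^2\le(2^jLr)^2=(2^{j+w}\eta)^2 .
\]
The same bound holds for $j=\ell$, because $2^\ell Lr=G$. Each estimator therefore meets its moment condition, with $V\le G$.

Let $\y^\star\in\cX^t$ be the point of Lemma~\ref{lem:model} for $\x=\x^t$, and let $\v=(\y^\star-\y^k)/(2r)$. Then $\norm{\v}\le1$. Regard all samples, bits and Gaussian vectors as drawn independently in advance. Fix one estimator in use at iteration $t$, and condition on the variables of all other estimators, past and future. Its matrix function is then fixed, since it depends only on iterates computed before the estimator was created. Its queries and $\v$ are determined by its own earlier answers. So Lemma~\ref{lem:est} applies. We sum over the $\ell+1$ levels, using \eqref{tele}, $K\eta^2=G^2$ and $\sum_{j\le\ell}(j+w+1)^2\le H$, to obtain
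\begin{equation}\label{bv}
\EE\ip{\z^k-\bar\z^k}{\y^\star-\y^k}\le36H\eta r,\qquad \big(\EE\norm{\z^k}^2\big)^{1/2}\le2HG .
\end{equation}

Write $\tilde h=h+\frac L2\norm{\cdot-\x^t}^2$ and $D_k=\norm{\y^k-\y^\star}^2$. Strong convexity of \eqref{inner} gives
\[
\ip{\z^k}{\y^{k+1}-\y^\star}+\tilde h(\y^{k+1})-\tilde h(\y^\star)\le\frac{D_k-D_{k+1}-\norm{\y^{k+1}-\y^k}^2}{2\alpha}.
\]
Since $\hat u(\cdot;\x^t)$ is convex and $G$-Lipschitz,
\[
\hat u(\y^{k+1};\x^t)-\hat u(\y^\star;\x^t)\le G\norm{\y^{k+1}-\y^k}+\ip{\bar\z^k}{\y^k-\y^\star}.
\]
Adding these inequalities and applying Young's inequality, we get
\[
\Psi(\y^{k+1};\x^t)-\Psi(\y^\star;\x^t)\le\frac{D_k-D_{k+1}}{2\alpha}+\frac\alpha2\big(G+\norm{\z^k}\big)^2+\ip{\z^k-\bar\z^k}{\y^\star-\y^k}.
\]
Now average over $k$, and use convexity of $\Psi$, the bound $D_0\le r^2$, and \eqref{bv}:
\[
\EE\big[\Psi(\x^{t+1};\x^t)-\Psi(\y^\star;\x^t)\big]\le\frac{r^2}{2\alpha K}+\frac\alpha2(3HG)^2+36H\eta r=39H\eta r\le Lr^2 .
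\]
The claim follows from \eqref{sandwich}, \eqref{comp} and $\cS(\x^t)=4L\delta$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $0<\epsilon\le G$. Then D-RSCA returns a point $\tilde\x\in\cX$, known to all agents, with $\EE\,\cS(\tilde\x)\le\epsilon$. The total number of samples is
\begin{equation}\label{samples}
\cO\bigg(\Big(\frac{L\Delta\,G^{3/2}}{\epsilon^{7/2}}+\frac{G^{5/2}}{\epsilon^{5/2}}\Big)\log^8\frac{2G}{\epsilon}\bigg),
\end{equation}
and the expected total number of evaluations is
\begin{equation}\label{evals}
\cO\bigg(\Big(\frac{L\Delta\,G^2}{\epsilon^4}+\frac{G^2}{\epsilon^2}\Big)\log^8\frac{2G}{\epsilon}\bigg).
\end{equation}
In expectation, each agent accounts for a fraction $1/n$ of both. The constants do not depend on $d$, $p$, $n$ or the graph.
\end{theorem}
\begin{IEEEproof}
Summing Lemma~\ref{lem:descent} over $t$ gives
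\[
\EE\,\cS(\tilde\x)\le\frac{4\Delta}{rT}+5Lr\le9Lr\le\epsilon .
\]
By minimality of $\ell$, we have $2^\ell<18G/\epsilon$ and $T\le1+324L\Delta/\epsilon^2$. By minimality of $w$, we have $2^{w-1}<39(\ell+w)^3$, so $w=\cO(\log\ell)$ and $2^w=\cO(\ell^3)$.

An estimator of level $j$ draws $M+\nu(\nu+1)N=\cO(\ell^24^{j+w}2^{j/2})$ samples, and $\lceil T/2^j\rceil$ such estimators are created. The total is
\[
\cO\Big(\ell^8\sum_{j=0}^{\ell}\lceil T/2^j\rceil2^{5j/2}\Big)=\cO\big(\ell^8(T2^{3\ell/2}+2^{5\ell/2})\big),
\]
which is \eqref{samples}.

A pilot sample is evaluated at most twice. A pool sample is evaluated in a round only if its bit equals $1$, and then at $\x^t$ and at no more than two anchors. A channel selects $m$ samples per round on average. One iteration therefore costs $\cO(\sum_j\ell^24^{j+w})=\cO(\ell^84^\ell)$ evaluations in expectation, which gives \eqref{evals}. The last claim holds because each sample is assigned to a uniform agent, independently of its bits.
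\end{IEEEproof}

\begin{rem}
The saving is in data only. D-RSCA performs $TK=\tO(\epsilon^{-4})$ network sums, and it also exchanges pilot matrices. Each selected surrogate is subdifferentiated $K$ times in the inner loop. As usual in SCA, this work on the convex subproblem is not counted as evaluation of the predictor.
\end{rem}

If the Jacobian factors through a matrix that does not depend on $\x$, one estimator can serve the whole run.

\begin{cor}\label{cor:fixed}
In the setting of Theorem~\ref{thm:main}, suppose that $\J(\x,\xi)=\mathbf M(\x,\xi)\A(\xi)$ on $\cX$, where $\norm{\mathbf M(\x,\xi)}\le1$ and $\EE_\xi\norm{\A}_F^2\le G^2$. Suppose that an evaluation returns both factors. Then $\EE\,\cS(\tilde\x)\le\epsilon$ can be achieved with the evaluation count \eqref{evals} and with
\[
\cO\bigg(\Big(\frac{\sqrt{L\Delta}\,G^2}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\log^8\frac{2G}{\epsilon}\bigg)
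\]
samples.
\end{cor}
\begin{IEEEproof}
Replace all the estimators by the single estimator $\mathsf{Est}(\A,\ell+w,T)$, and send it the queries $\mathbf M(\x^t,\xi)^{\tp}\s^k(\xi)$. These have norm at most $1$, and their target is $\bar\z^k$. Lemma~\ref{lem:est} gives \eqref{bv}, and the rest of the analysis is unchanged. The estimator draws $\cO(\ell^24^{\ell+w}\sqrt T)$ samples.
\end{IEEEproof}

Corollary~\ref{cor:fixed} gives the exponent of D-MSSCA without smoothness of the loss. It covers linear predictors with the hinge or quantile loss and a weakly convex penalty. It also covers the phase retrieval loss $|\ip{\mathbf a}{\x}^2-y|$ on a ball of radius $\varrho$ about the origin, provided that $\EE\norm{\mathbf a}^4$ and $\EE|y|$ are finite. In that case one takes $\A=2\varrho\norm{\mathbf a}\mathbf a^{\tp}$.

\section{A synthetic problem on which reuse is necessary}\label{sec:lower}
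We now show that \eqref{evals} has the right exponent. Symbols introduced in this section are local to it and to Appendices~\ref{app:slope} and~\ref{app:progress}.

\begin{theorem}\label{thm:lower}
There is a universal constant $\kappa>0$ with the following property. Let $0<\epsilon\le\kappa\min\{G,\sqrt{L\Delta}\}$. There are a polytope $\cX$ of dimension $\cO((G/\epsilon)^8)$, a point $\x^0\in\cX$, and a family of instances satisfying Assumptions~\ref{a1}--\ref{a3} with $p=1$, $\phi=|\cdot|$ and $h=0$, such that the following holds. Consider any randomized algorithm that accesses $\bc$ only through evaluations at points of $\cX$, and that returns $\tilde\x\in\cX$ with $\EE\,\cS(\tilde\x)\le\epsilon$ on every instance of the family. On some instance, its expected number of evaluations is at least
\[
\kappa\,\frac{\min\{L\Delta,G^2\}\,G^2}{\epsilon^4}.
\]
\end{theorem}

The algorithm may reuse samples freely, and may even choose them. The bound applies to any network, since all agents can be given the same law and their evaluations pooled.

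\emph{The instance.} Take integers $m\ge S\ge2$ and $d'=64m^3$. A point is $\x=(\bp_1,\dots,\bp_S,\z)$. Each $\bp_t$ lies in the probability simplex of $\Rn^{d'}$, and $\z\in[-m^{-1/2},m^{-1/2}]^m$. At $\x^0$, every $\bp_t$ is uniform and $\z=\mathbf0$. The secret of level $t$ is an index $i_t\in\{1,\dots,d'\}$ together with a key $\v_t\in\{\pm1\}^m$. All secrets are independent and uniform. Put
\[
q_t=[\bp_t]_{i_t},\qquad s_t=\ip{\v_t}{\z}/\sqrt m,\qquad q_0=1,\qquad q_{S+1}=0 .
\]
Fix a smooth non-decreasing function $\Theta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[1/2,\infty)$. Let $\Gamma(q)=\int_0^q\Theta(2y-1/6)\,dy$. Then $\Gamma=0$ on $(-\infty,1/4]$ and $\Gamma'=1$ on $[1/3,\infty)$. With $C=2+2\sup\Theta'$, define
\begin{align*}
c_0(\x)&=\sum_{t=1}^S\Big[C+2-C\Gamma(q_t)-\Theta(q_{t+1})q_t-\Theta(q_{t-1})\Theta(s_t)q_t(1-q_t)\Big],\\
c_j(\x)&=\sqrt m\,z_j-\sum_{t=1}^S\big(\Theta(q_{t-1})-\Theta(q_t)\big)v_{t,j}\qquad(1\le j\le m).
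\end{align*}
A sample is $c_0$ with probability $1/2$, and each other $c_j$ with probability $1/(2m)$. Since $c_0\ge0$ on $\cX$, we have $2u=c_0+\frac1m\sum_{j\ge1}|c_j|$.

The absolute values pull $\z$ towards the key of the first unfinished level, and matching that key opens the level. An evaluation made before then reveals at most one coordinate of the key. The next two lemmas make this precise.

\begin{lemma}\label{lem:slope}
If $\x\in\cX$ and $q_S<1$, there is a direction $\w\ne\mathbf0$ with $\x+\w\in\cX$ whose directional derivative satisfies $u'(\x;\w)\le-\norm{\w}/10$.
\end{lemma}

\begin{lemma}\label{lem:progress}
Let $m$ exceed a universal constant, and let $Q=S\lfloor m/8\rfloor-1$. For any algorithm, the probability that it stops within $Q$ evaluations and returns a point with $q_S>1/4$ is at most $1/8$. The probability is over the secrets and the algorithm's randomness.
\end{lemma}
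The proofs are in Appendices~\ref{app:slope} and~\ref{app:progress}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
An $m\times S$ matrix of independent signs has operator norm at most $C_1(\sqrt m+\sqrt S)$ with probability at least $1/2$, for a universal $C_1$ \cite[Thm.~4.4.5]{vershynin}. Call the secrets \emph{valid} if the matrix of keys obeys this bound.

For valid secrets, the linear map $\x\mapsto(q_t,s_t)_{t\le S}$ has norm $\cO(1)$. In the variables $(q_t,s_t)$, the non-linear part of every $c_j$, $j\ge0$, has bounded first and second partial derivatives. Its Hessian has $\cO(1)$ non-zero entries per row. Hence there are universal constants $L_0,G_0,\Delta_0\ge1$ such that, on $\cX$, every $\nabla c_j$ is $L_0$-Lipschitz and has norm at most $G_0\sqrt m$, and $0\le u$ with $u(\x^0)\le\Delta_0S$.

Put $\gamma=30\epsilon$ and $\lambda=L_0\gamma/L$. Replace $c_j(\x)$ by $\gamma\lambda\,c_j(\x/\lambda)$, the set $\cX$ by $\lambda\cX$, and $\x^0$ by $\lambda\x^0$. From now on, $q_t$ is computed from $\x/\lambda$. Choose
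\[
m=\Big\lfloor\frac{G^2}{G_0^2\gamma^2}\Big\rfloor,\qquad S=\min\Big\{m,\ \Big\lfloor\frac{L\Delta}{L_0\Delta_0\gamma^2}\Big\rfloor\Big\}.
\]
If $\kappa$ is small, then $S\ge2$ and $m$ is large. The valid instances satisfy Assumptions~\ref{a1}--\ref{a3}, and they form our family.

Suppose that $q_S\le1/4$ at $\x$. We claim that $\cS(\x)\ge3\epsilon$. If $q_S=1$ at $\hat\x$, then $\norm{\x-\hat\x}\ge3\lambda/4$, so $\cS(\x)\ge3L\lambda\ge3\epsilon$. Otherwise Lemma~\ref{lem:slope} gives a feasible direction $\w$ at $\hat\x$ with $u'(\hat\x;\w)\le-\gamma\norm{\w}/10$. Optimality of $\hat\x$ gives $u'(\hat\x;\w)\ge-\cS(\x)\norm{\w}$. Thus $\cS(\x)\ge\gamma/10=3\epsilon$, as claimed.

Valid secrets have probability at least $1/2$. So on some valid instance, the event in Lemma~\ref{lem:progress} has probability at most $1/4$. On that instance, $\EE\,\cS(\tilde\x)\le\epsilon$ implies $\PP(q_S\le1/4)\le1/3$ for the output. The algorithm therefore makes more than $Q$ evaluations with probability at least $5/12$. Finally, $Q=\Omega(\min\{L\Delta,G^2\}G^2/\epsilon^4)$.
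\end{IEEEproof}

For fixed $L$, $\Delta$ and $G$, a method that evaluates each sample at $\cO(1)$ feasible points thus needs $\Omega(\epsilon^{-4})$ samples in the worst case, while D-RSCA needs $\tO(\epsilon^{-7/2})$. If $L\Delta\le G^2$ and $\epsilon\le\kappa\sqrt{L\Delta}$, the bound \eqref{evals} is optimal in all parameters up to the logarithmic factor.

\section{Conclusion and Future work}
For a convex Lipschitz loss of a predictor whose Jacobian satisfies Assumption~\ref{a3}, the structure exposed by the SCA surrogate saves a polynomial factor in data. D-RSCA uses $\tO(\epsilon^{-7/2})$ samples in any dimension, and $\tO(\epsilon^{-3})$ with fixed features. Its $\tO(\epsilon^{-4})$ evaluations are necessary in high dimension, up to logarithms, for methods that evaluate at feasible points.

Two questions remain. First, Theorem~\ref{thm:lower} bounds evaluations, so it does not show that $7/2$ is the best sample exponent under unlimited reuse. Second, our constants and logarithmic factors are large, the method uses many exact network sums, and we report no experiments. A single-loop version based on gossip, in the style of D-MSSCA, would be of interest.

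\begin{thebibliography}{28}
\bibitem{storm} A.~Cutkosky and F.~Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{NeurIPS}, 2019.
\bibitem{gthsgd} R.~Xin, U.~A. Khan, and S.~Kar, ``A hybrid variance-reduced method for decentralized stochastic non-convex optimization,'' in \emph{ICML}, 2021.
\bibitem{deepstorm} G.~Mancino-Ball, S.~Miao, Y.~Xu, and J.~Chen, ``Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization,'' in \emph{AAAI}, 2023.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{dmssca} B.~M. Idrees, S.~D. Sharma, and K.~Rajawat, ``Analysis of decentralized stochastic successive convex approximation for composite non-convex problems,'' arXiv:2405.07100, 2024.
\bibitem{scutari} G.~Scutari, F.~Facchinei, P.~Song, D.~P. Palomar, and J.-S. Pang, ``Decomposition by partial linearization: Parallel optimization of multi-agent systems,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~3, 2014.
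\bibitem{next} P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~2, 2016.
\bibitem{snext} P.~Di~Lorenzo and S.~Scardapane, ``Distributed stochastic nonconvex optimization and learning based on successive convex approximation,'' in \emph{Asilomar Conf. Signals, Systems, and Computers}, 2019.
\bibitem{dsmpl} S.~D. Sharma, B.~M. Idrees, L.~Arora, and K.~Rajawat, ``Decentralized stochastic constrained optimization via prox-linearization,'' arXiv:2601.20345, 2026.
\bibitem{duchiruan} J.~C. Duchi and F.~Ruan, ``Stochastic methods for composite and weakly convex optimization problems,'' \emph{SIAM J. Optim.}, vol.~28, no.~4, 2018.
\bibitem{dd19} D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, no.~1, 2019.
\bibitem{chen} S.~Chen, A.~Garcia, and S.~Shahrampour, ``On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~2, 2022.
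\bibitem{jiang} C.~Jiang, J.~Bi, and S.~Zhang, ``On nonsmooth and relatively weakly convex minimization,'' arXiv:2608.28530, 2026.
\bibitem{dd22} D.~Davis and D.~Drusvyatskiy, ``Graphical convergence of subgradients in nonconvex optimization and learning,'' \emph{Math. Oper. Res.}, vol.~47, no.~1, 2022.
\bibitem{ruan} F.~Ruan, ``On the uniform convergence of subdifferentials in stochastic optimization and learning,'' arXiv:2405.10289, 2024.
\bibitem{zhangxiao} J.~Zhang and L.~Xiao, ``Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization,'' \emph{Math. Program.}, vol.~195, 2022.
\bibitem{foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019.
\bibitem{snvrg} D.~Zhou, P.~Xu, and Q.~Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
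\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.
\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.
\bibitem{shenfeld} M.~Shenfeld and K.~Ligett, ``Generalization in the face of adaptivity: A Bayesian perspective,'' in \emph{NeurIPS}, 2023.
\bibitem{mironov} I.~Mironov, K.~Talwar, and L.~Zhang, ``R\'enyi differential privacy of the sampled Gaussian mechanism,'' arXiv:1908.10530, 2019.
\bibitem{zhou20} Y.~Zhou, X.~Chen, M.~Hong, Z.~S. Wu, and A.~Banerjee, ``Private stochastic non-convex optimization: Adaptive algorithms and tighter generalization bounds,'' arXiv:2006.13501, 2020.
\bibitem{zhou21} Y.~Zhou, Z.~S. Wu, and A.~Banerjee, ``Bypassing the ambient dimension: Private SGD with gradient subspace identification,'' in \emph{ICLR}, 2021.
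\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, no.~1--2, 2015.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:model}}\label{app:model}
\begin{IEEEproof}
The convexity and Lipschitz claims follow from Assumptions~\ref{a1} and~\ref{a2} and from $\EE_\xi\norm{\J}\le G$. Since $\phi$ is $1$-Lipschitz, Assumption~\ref{a3} gives
\[
|u(\y)-\hat u(\y;\x)|\le\norm{\y-\x}\int_0^1\EE_\xi\norm{\J(\x+\theta(\y-\x),\xi)-\J(\x,\xi)}_F\,d\theta\le\tfrac L2\norm{\y-\x}^2 .
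\]
This proves \eqref{sandwich}.

For any subgradient $\w$ of $\hat u(\cdot;\x)$ at $\x$, the same bound gives
\[
u(\y)+\tfrac L2\norm{\y}^2\ge u(\x)+\tfrac L2\norm{\x}^2+\ip{\w+L\x}{\y-\x}.
\]
So $u+\frac L2\norm{\cdot}^2$ is convex on $\cX$, and hence so is $U+L\norm{\cdot}^2$. The problem defining $\hat\x$ is therefore closed and strongly convex. Its solution is unique and Lipschitz in $\x$.

By definition, $U(\hat\x)+2L\delta^2\le U(\x)$. Then \eqref{sandwich} gives $\Psi(\hat\x;\x)\le U(\x)-L\delta^2$ and $\Psi(\x;\x)=U(\x)$. Convexity along $[\x,\hat\x]$ yields $\Psi(\y^\star;\x)\le U(\x)-L\delta\min\{\delta,r\}$. Finally, $\delta\min\{\delta,r\}\ge r\delta-r^2/4$, which proves \eqref{comp}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}
We use the following inequality \cite[Thm.~7.7.1]{tropp}. Let $\mathbf X_i$ be independent symmetric matrices with mean zero and $\lambda_{\max}(\mathbf X_i)\le\varrho$. Let $\mathbf V\succeq\sum_i\EE\mathbf X_i^2$, and put $v=\norm{\mathbf V}$. Then, for $\theta\ge\sqrt v+\varrho/3$,
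\[
\PP\Big(\lambda_{\max}\Big(\sum_i\mathbf X_i\Big)\ge\theta\Big)\le\frac{4\tr\mathbf V}{v}\exp\Big(-\frac{\theta^2/2}{v+\varrho\theta/3}\Big).
\]
\begin{IEEEproof}
Fix $a$, and put $\bSig=\EE_\xi[\A_a^{\tp}\A_a]$ and $\lambda=4^aV^2/m$. For the $i$th pilot sample, let
\[
\mathbf Y_i=(\bSig+\lambda\I)^{-1/2}\A_a^{\tp}\A_a(\bSig+\lambda\I)^{-1/2},
\]
and let $\bar{\mathbf Y}=\EE\mathbf Y_i$. Then $\mathbf0\preceq\mathbf Y_i\preceq m\I$, $\bar{\mathbf Y}\preceq\I$ and $\tr\bar{\mathbf Y}\le m$.

Take $\mathbf X_i=(\bar{\mathbf Y}-\mathbf Y_i)/M$ and $\varrho=1/M$. We have $\sum_i\EE\mathbf X_i^2\preceq(m/M)\bar{\mathbf Y}$. Let $\mathbf V$ be $m/M$ times the matrix obtained from $\bar{\mathbf Y}$ by raising one largest eigenvalue to $1$. Then $v=m/M$ and $\tr\mathbf V/v\le m+1$. The choice $\theta=1/2$ is allowed because $M\ge10m$, and it gives a failure probability of at most $8m\,e^{-M/(10m)}\le1/m$.

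Outside the failure event, $\bSig-\hat\bSig_a\preceq\frac12(\bSig+\lambda\I)$, that is, $\bSig\preceq2\hat\bSig_a+\lambda\I$. Every eigenvalue of $\hat\bSig_a$ numbered $2^b$ or higher is at most $\tr\hat\bSig_a/2^b$. Hence $\Lambda_{a,b}\le2\tr\hat\bSig_a/2^b+\lambda$. On the failure event we use $\Lambda_{a,b}\le V^2$. Since $\EE\tr\hat\bSig_a\le V^2$ and $2^b\le m/4^a$,
\[
\EE\Lambda_{a,b}\le\frac{2V^2}{2^b}+\frac{4^aV^2}{m}+\frac{V^2}{m}\le\frac{4V^2}{2^b}.
\]
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:channel}}\label{app:channel}
\begin{IEEEproof}
Suppose that the query lies in round $\rho\le R$. Let $Z$ be the list of all earlier outputs, so that $\s$ and $\v$ are functions of $Z$. Define
\[
\psi(Z,\xi)=\ip{\B(\xi)\v}{\s(\xi)},\qquad \bar\psi(Z)=\EE_\xi\psi(Z,\xi),\qquad \Lambda=\norm{\EE_\xi[\B^{\tp}\B]}.
\]
For every $Z$, we have $\bar\psi(Z)^2\le\EE_\xi\psi(Z,\xi)^2\le\Lambda$.

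Let $\beta^\sigma$ be the bit of $\xi^{(1)}$ in round $\sigma$. The current Gaussian vector is independent of $Z$, the pool members are exchangeable, and $Nq=m$. The quantity to be bounded is therefore
\begin{equation}\label{target}
\EE\big[q^{-1}\beta^\rho\psi(Z,\xi^{(1)})\big]-\EE\,\bar\psi(Z).
\end{equation}

Let $\EE_0$ refer to the experiment in which the term $i=1$ is deleted from every output \eqref{out}, with the same rule for choosing queries. In that experiment $Z$ is independent of $\xi^{(1)}$, and the bits $\beta^\sigma$ are independent of all other variables. For an output with query $\s'$ and Gaussian vector $\bgam$, put $\bth=\B(\xi^{(1)})^{\tp}\s'(\xi^{(1)})/(m\tau)$. This vector lies in the range of $\bPi$ and is determined by $\xi^{(1)}$ and the earlier outputs. It satisfies $\norm{\bth}^2\le\mu^2/K$, where $\mu=\mu(\xi^{(1)})$. For $\sigma\le\rho$, let
\[
X_\sigma=\prod\exp\big(\ip{\bth}{\bgam}-\norm{\bth}^2/2\big),
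\]
where the product runs over the outputs of round $\sigma$ that belong to $Z$.

Condition on the pool and on all bits. Restoring the deleted term shifts each $\bgam$ of round $\sigma$ by $\beta^\sigma\bth$. Applying the Gaussian density formula one output at a time, we find that the true law of $Z$ has density $\prod_{\sigma\le\rho}X_\sigma^{\beta^\sigma}$ with respect to the reference law. Averaging over the bits $\beta^\sigma$ turns \eqref{target} into $\EE_0[Y'\psi(Z,\xi^{(1)})]-\EE_0[Y\bar\psi(Z)]$, where
\[
Y=\prod_{\sigma\le\rho}(1-q+qX_\sigma),\qquad Y'=X_\rho\prod_{\sigma<\rho}(1-q+qX_\sigma).
\]
By independence, $\EE_0\psi(Z,\xi^{(1)})=\EE_0\bar\psi(Z)$. Hence \eqref{target} equals
\begin{equation}\label{centered}
\EE_0\big[(Y'-1)\psi(Z,\xi^{(1)})\big]-\EE_0\big[(Y-1)\bar\psi(Z)\big].
\end{equation}

In the reference experiment, each factor of $X_\sigma$ has conditional mean $1$ and conditional second moment $e^{\norm{\bth}^2}$. So, given the pool, the bits and the earlier rounds, $X_\sigma$ has mean $1$ and second moment at most $e^{\mu^2}$. Because $\mu\le1$, the factor $1-q+qX_\sigma$ then has conditional mean $1$ and conditional second moment at most
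\[
1+q^2(e^{\mu^2}-1)\le e^{2q^2\mu^2}.
\]
Now use $Rq^2\le1$. Given $\xi^{(1)}$, both $Y$ and $Y'$ have mean $1$ and second moment at most $e^{3\mu^2}\le1+20\mu^2$. Therefore $\EE_0(Y-1)^2$ and $\EE_0(Y'-1)^2$ are at most $20\,\EE_\xi\mu^2$. By the Cauchy--Schwarz inequality, \eqref{centered} has absolute value at most $2\sqrt{20\Lambda\EE_\xi\mu^2}\le9\sqrt{\Lambda\EE_\xi\mu^2}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}
\begin{IEEEproof}
Let $F=2u$, and let $F_t$ be its right derivative with respect to $q_t$. If $q_t<1$, let $\w$ be the direction that moves $\bp_t$ to the vertex $i_t$. It raises $q_t$ at rate $1-q_t$ and has norm at most $\sqrt2(1-q_t)$. So $F_t\le-1/3$ implies $F'(\x;\w)\le-\norm{\w}/5$, which is the claim. Differentiating $F$ and dropping non-positive terms gives
\[
F_t\le-C\Gamma'(q_t)-\Theta(q_{t+1})-\Theta(q_{t-1})\Theta(s_t)(1-2q_t)+2\Theta'(q_t).
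\]

\emph{Case 1: some $q_t$ lies in $[1/3,1)$.} Then $F_t\le-C+1+2\sup\Theta'=-1$.

In the remaining cases, every $q_t$ is either below $1/3$ or equal to $1$, so $\Theta'(q_t)=0$.

\emph{Case 2: $q_t<1/3$ and $q_{t+1}=1$ for some $t$.} Then $F_t\le-1$.

\emph{Case 3: neither case applies.} Since $q_S<1$, there is a level $t$ with $q_0=\dots=q_{t-1}=1$ and $q_t,\dots,q_S<1/3$. If $s_t\ge1/2$, then $F_t\le-(1-2q_t)\le-1/3$.

Suppose instead that $s_t<1/2$. With the vectors $\bp_1,\dots,\bp_S$ held fixed, we have $|c_j|=1-\sqrt m\,z_jv_{t,j}$ for $j\ge1$. So $F$ depends on $\z$ only through
\[
1-s_t-\Theta(s_t)q_t(1-q_t).
\]
The direction $\w=\v_t/\sqrt m-\z$ in the block $\z$ is feasible and has norm at most $2$. It raises $s_t$ at rate $1-s_t>1/2$. Hence $F'(\x;\w)\le-1/2\le-\norm{\w}/4$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:progress}}\label{app:progress}
\begin{IEEEproof}
We let the algorithm choose the index $j\in\{0,\dots,m\}$ of each evaluation, which only helps it. We also treat its output as one more query point. Divide the first $Q+1$ queries into $S$ consecutive phases of length $\lfloor m/8\rfloor$. Call a query in phase $t$ \emph{safe} if $q_{t'}\le1/4$ and $s_{t'}\le1/4$ for all $t\le t'\le S$.

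At a safe query in phase $t$, the functions $\Gamma(q_{t'})$, $\Theta(q_{t'})$ and $\Theta(s_{t'})$ vanish together with their gradients for all $t'\ge t$. The answer can therefore be computed with these functions replaced by zero. The resulting formulas involve only the secrets of the levels below $t$ and, if $j\ge1$, the single sign $v_{t,j}$.

Consider the ideal run, in which every query is answered by these formulas. It agrees with the real run up to and including the choice of the first unsafe query. Fix a query in phase $t$ of the ideal run. Condition on the algorithm's randomness, on the secrets of the levels below $t$, and on the signs of $\v_t$ revealed so far, of which there are at most $m/8$. The query is then fixed, while the remaining signs and indices are independent and uniform.

Let $t'\ge t$. At most three coordinates of $\bp_{t'}$ exceed $1/4$, so $\PP(q_{t'}>1/4)\le4/d'$. Each sign contributes at most $1/m$ in absolute value to $s_{t'}$, so the revealed signs contribute at most $1/8$. Hoeffding's inequality for the other signs gives $\PP(s_{t'}>1/4)\le e^{-m/128}$.

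There are at most $m^3$ pairs of a query and a level. So an unsafe query occurs with probability at most $m^3(4/d'+e^{-m/128})$, which is at most $1/8$ for large $m$. A safe output has $q_S\le1/4$.
\end{IEEEproof}

\end{document}
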